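# Asymptotically Optimal Estimation of Region Classes Without a Prior on the Segmentation, With Application to Constrained Hidden Markov Random Fields

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how accurately the likelihood parameters of an image can be estimated when no prior on its segmentation is trusted. The pixels are assumed independent given their labels, the class densities belong to a smooth identifiable parametric family, and each class occupies a positive fraction of the image. The segmentation is otherwise arbitrary. We attach an information matrix to its pattern frequencies and prove that this matrix gives the exact local asymptotic minimax risk. A single procedure attains that risk, finds the number of classes, gives asymptotically valid confidence regions, and attains the local minimax segmentation error. As a consequence, we obtain the local asymptotic minimax risk of the hidden Potts model under an unknown global constraint of vanishing size per pixel, at every temperature. For a known stationary ergodic Markov prior, we also prove asymptotic normality and efficiency of the maximum likelihood and Bayesian estimators, provided that the labels bordering the image are given. No decay of correlations is assumed. The results are applied to a Beta color model.**

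***Index Terms*—Asymptotic efficiency, Bayesian estimation, color model, Fisher information, global constraints, hidden Markov random field (HMRF) models, image segmentation.**

## I. Introduction

Unsupervised analysis of an image involves three unknowns: the number of region classes, the distribution of colors in each class, and the segmentation. Hidden Markov random field (HMRF) models [2], [3] link them through a prior on the segmentation. Destrempes, Mignotte, and Angers [1] estimate all three by a weighted posterior mode. They use a Potts prior, corrected by a global constraint derived from the cubic law for object sizes [5], and they motivate the choice of HMRF models by their density among stationary fields [4]. Their convergence theorem concerns the computation of the mode. Its statistical accuracy, and its sensitivity to the constraint, are left open.

The underlying question is how well the classes can be estimated at all, given that the segmentation of a real scene is not drawn from a known prior. Joint modes are in general inconsistent, already for independent labels [6]. The maximum likelihood (ML) estimator is consistent when the Markov prior is correctly specified [7]. Its asymptotic normality is classical for hidden Markov chains [8], but the proof uses a forgetting property that is not available for general fields. Central limit theorems that tolerate phase transitions are known for the pseudo-likelihood of fully observed fields [9].

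The closest work on dependent hidden labels is that of Lee, Mukherjee, and Mukherjee [10]. For a two-component Gaussian mixture, they obtain the parametric rate under an arbitrary label distribution, and optimal variances for Ising labels of mean-field type. To our knowledge, the optimal variance for general labels on an image lattice has not been determined.

In this paper, we assume conditionally independent pixels, a smooth identifiable likelihood, and classes of positive proportion. We prove the following.

1. For an arbitrary deterministic segmentation, the local asymptotic minimax covariance is $J(\mu)^{-1}$, where $\mu$ records the frequencies of the local label patterns. One procedure attains it for every $\mu$, and also finds the number of classes and a locally minimax segmentation (Theorems 1 and 2). The gain over the color histogram can be arbitrarily large.
2. The same matrix gives the local asymptotic minimax risk for a Potts prior with a small unknown global constraint, at every temperature (Corollary 1).
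3. For a known stationary ergodic Markov prior, with the labels bordering the image given, the ML estimator and the posterior mean are asymptotically normal and efficient (Theorem 3). This includes critical temperatures.

Two monotonicity properties take the place of mixing. The information that does not rely on the prior is superadditive over blocks. The information given the border of a block is subadditive, up to a surface term.

Several ingredients are borrowed. The labels are incidental parameters in the sense of [11], whose efficiency theory without spatial structure is developed in [12], [13]. Eliminating them by a linear projection is Bonhomme's functional differencing [14]. Reduction to finitely many bins goes back to [15], and block approximations appear in [16], [17]. Our segmentation rule is a universal denoiser [18], [19] with an estimated channel. Theorem 3 uses the viewpoint of information loss of [20] and the likelihood ratio method of [21].

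Section II defines the information matrix and the procedure, and states the theorems. Section III treats the color model and gives explicit values. Section IV discusses the limits of the results. The proofs are in the appendices.

## II. Optimal Estimation With a Hidden Segmentation

### A. Models Considered

Let $G=\{1,\dots,n\}^2$, $N=n^2$, and $\Lambda=\{1,\dots,K\}$. Given a segmentation $x\in\Lambda^G$, the colors $Y_s$ are independent, with densities $f(\cdot|\phi_{x_s})$ on a Borel subset of a Euclidean space. Each $\phi_k$ belongs to a compact box $\Omega\subset\mathbb R^d$. We write $\Phi=(\phi_1,\dots,\phi_K)$, fix an interior point $\Phi^*$ of $\Omega^K$, and assume the following throughout.

**(H1)** The density $f(y|\phi)$ is positive and twice continuously differentiable in $\phi$. The first two derivatives of $\log f$ are bounded on $\Omega$ by a function $B(y)$, and $\int B(y)^j\sup_\phi f(y|\phi)\,dy<\infty$ for all $j\ge0$.

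**(H2)** The $K(d+1)$ functions $f(\cdot|\phi_k^*)$ and $\partial_jf(\cdot|\phi^*_k)$ are linearly independent. If a mixture of the $f(\cdot|\phi^*_k)$ with positive weights equals a mixture of $f(\cdot|\phi'_1),\dots,f(\cdot|\phi'_K)$, then $\Phi'$ is a permutation of $\Phi^*$.

The complete-data scores are
$$\xi_s=\nabla_\Phi\log f(Y_s|\phi_{x_s}),\qquad S_F=\sum_{s\in F}\xi_s .$$
Given $x$, the $\xi_s$ are independent and centered. The symbol $\preceq$ denotes the order of symmetric matrices.

For a stationary distribution $\mu$ on $\Lambda^{\mathbb Z^2}$, let $\mu_m$ be its marginal on an $m\times m$ square. Let $\mathrm{fr}_m(x)$ be the empirical distribution of the $m\times m$ windows of $x$. Set
$$\operatorname{dist}(x,\mu)=\sum_{m\ge1}2^{-m}\|\mathrm{fr}_m(x)-\mu_m\|_{TV},$$
where the norm is replaced by 1 if $m>n$. By compactness, every sequence of segmentations of growing size has a subsequence that converges to some stationary $\mu$. Thus $\mu$ is a description of the segmentation and imposes no hypothesis on it. It need not be Markovian or ergodic.

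### B. Information of a Segmentation

Let $t$ be a bounded function of the colors in a finite window $F$. We call $t$ *neutral* at $\Phi$ if $E_\Phi[t\,|\,x]=0$ for every labeling $x$ of $F$. Write $t_s$ for its translate by $s$. With $X\sim\mu$ and parameter $\Phi^*$, put
$$\sigma^2(t)=\sum_{s\in\mathbb Z^2}E[t\,t_s]=\lim_{n\to\infty}\frac1N E\Big(\sum_{s\in G}t_s\Big)^2 .$$
For neutral $t$, only overlapping windows contribute, whatever the dependence between labels. Define $J(\mu)$ by
$$u^TJ(\mu)u=\sup_{t\text{ neutral at }\Phi^*}\big\{2E[t\,u^TS_F]-\sigma^2(t)\big\}.\tag{1}$$

The Cauchy–Schwarz inequality, applied to sums over $G$, gives $(E[t\,u^TS_F])^2\le\sigma^2(t)E(u^T\xi_0)^2$. So (1) is the squared Hilbert norm of a bounded linear functional that depends linearly on $u$, and hence is a quadratic form. It is positive definite when $\mu$ gives positive probability to each label, by Lemma 1 below.

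We also need the Bayes error
$$e(\mu)=E\big[1-\max_kP(X_0=k\,|\,Y_s,\ s\in\mathbb Z^2)\big].$$

### C. Estimation Procedure

Fix finite partitions $\mathcal P_1,\mathcal P_2,\dots$ of the color space into at least two bins. Each refines the previous one, and together they generate the Borel sets. Let $\ell$ be the largest integer such that
$$D=|\mathcal P_\ell|^{\ell^2}\le\log N,$$
and put $\lambda=(\log N)^{-2}$. Cut $G$ into $b=\lfloor n/\ell\rfloor^2$ blocks of side $\ell$ and a margin.

Let $A_\Phi(a,z)$ be the probability that a block with label pattern $a$ shows the pattern $z$ of bins of $\mathcal P_\ell$. For a probability vector $h\in\mathbb R^D$, write $A=A_\Phi$ and define
$$\begin{aligned}
w&=(AA^T)^{-1}Ah, & H&=\big(\partial_jA_\Phi^T\,w\big)_{1\le j\le Kd},\\
W&=\operatorname{diag}(h+\lambda)^{-1}, & \Pi&=W-WA^T(AWA^T)^{-1}AW,\\
M&=H^T\Pi H, & \Gamma&=\Pi HM^{-1}.
\end{aligned}\tag{2}$$
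The procedure has four steps.

1. **Number of classes:** Let $\hat K$ be the least $k$ such that some mixture of $k$ densities of the family fits the color histogram on $\mathcal P_\ell$ within $N^{-1/3}$ in $L^1$ norm. Let $\tilde\Phi$ be the parameters of such a mixture.
2. **Block histogram:** Compute the frequencies $\hat h(z)$ of the bin patterns among the $b$ blocks. A tilde will denote the quantities (2) evaluated at $(\tilde\Phi,\hat h)$, with $\hat K$ classes.
3. **Estimation:** Set
$$\hat\Phi=\tilde\Phi+\tilde\Gamma^T\hat h,\qquad \hat V=\frac Nb\,\tilde\Gamma^T\operatorname{diag}(\hat h)\,\tilde\Gamma .$$
4. **Segmentation:** In a block showing $z$, give the pixel $s$ a label $k$ that maximizes $\sum_{a:\,a_s=k}\tilde w(a)A_{\tilde\Phi}(a,z)$. Label the margin arbitrarily.

If a step is undefined, the output is arbitrary. Step 3 is one weighted least-squares step in which the frequencies of the label patterns are free parameters. In the statements below, the estimated classes are numbered by matching $\tilde\Phi$ with $\Phi^*$.

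### D. Optimality of the Procedure

*Theorem 1:* Let $x^{(n)}$ be any sequence of segmentations whose class proportions are at least some $p_0>0$, and let the true parameters $\Phi_n$ converge to $\Phi^*$.

(a) We have $P(\hat K=K)\to1$ and
$$\hat V^{-1/2}\sqrt N(\hat\Phi-\Phi_n)\Rightarrow\mathcal N(0,\mathrm{Id}).$$
Moreover, $\hat V=V_n+o_P(1)$, where the $V_n$ are deterministic, with eigenvalues bounded away from $0$ and $\infty$.

(b) If $\operatorname{dist}(x^{(n)},\mu)\to0$, then every limit point $V$ of $V_n$ satisfies $V\preceq J(\mu)^{-1}$. The expected fraction of misclassified pixels is at most $e(\mu)+o(1)$.

The same statements hold along subsequences. Since the sequence is arbitrary, the confidence ellipsoids given by (a) are asymptotically valid uniformly over all segmentations with class proportions at least $p_0$.

Let $\mathcal L\ge0$ be a bounded, continuous, even loss function with convex sublevel sets. A wrong number of classes incurs the loss $\sup\mathcal L$. Let $\mathcal R(\mu)$ be the expectation of $\mathcal L$ under $\mathcal N(0,J(\mu)^{-1})$.

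*Theorem 2:* Let $\mu$ be any stationary distribution that gives positive probability to each label. Let $\sup_\delta$ denote the supremum over all $(\Phi,x)$ with $|\Phi-\Phi^*|\le\delta$ and $\operatorname{dist}(x,\mu)\le\delta$. Then
$$\begin{aligned}
&\lim_{\delta\to0}\liminf_{n\to\infty}\ \inf_{\check\Phi}\ \sup\nolimits_\delta E\,\mathcal L\big(\sqrt N(\check\Phi-\Phi)\big)\\
&\quad=\lim_{\delta\to0}\limsup_{n\to\infty}\ \sup\nolimits_\delta E\,\mathcal L\big(\sqrt N(\hat\Phi-\Phi)\big)=\mathcal R(\mu).
\end{aligned}\tag{3}$$
The infimum is over all estimators, including those that know $K$ and $\mu$. For the expected fraction of misclassified pixels, the corresponding two limits equal $e(\mu)$.

Now consider the constrained prior of [1],
$$P_{\beta,\rho}(x)\propto\exp\Big\{-\beta\sum_{\langle s,s'\rangle}1_{x_s\ne x_{s'}}-\rho(x)\Big\},\tag{4}$$
where the sum is over pairs of 8-neighbors in $G$. Let $\mathcal G_\beta$ be the set of stationary Gibbs distributions of the Potts model on $\mathbb Z^2$.

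*Corollary 1:* Let $\beta\ge0$ and $X\sim P_{\beta,\rho}$. Take the supremum in (3) over $|\Phi-\Phi^*|\le\delta$ and over all constraints with $\max_x|\rho(x)|\le\delta N$. Then both limits equal $\sup_{\mu\in\mathcal G_\beta}\mathcal R(\mu)$.

Thus, once the constraint is uncertain by an arbitrarily small amount per pixel, a procedure that ignores the prior is asymptotically minimax.

### E. Variant for a Known Markov Prior

Suppose instead that the prior is exactly known. Write $\partial F$ for the set of 8-neighbors of $F$ that lie outside $F$. A field is Markovian if, for every finite $F$, the distribution of $X_F$ given all other labels depends only on $X_{\partial F}$.

We observe the colors on $G$ and the $4n+4$ labels on $\partial G$. The likelihood is that of the HMRF on $G$ with this boundary condition. Let $i(n)$ be its Fisher information at $\Phi^*$, averaged over $X_{\partial G}$. Let $Z_n(u)$ be the likelihood ratio of $\Phi^*+u/n$ to $\Phi^*$. To fix the numbering of the classes, we restrict $\Phi$ to a closed box $\Theta\subset\Omega^K$ that contains $\Phi^*$ in its interior and contains no other permutation of $\Phi^*$.

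*Theorem 3:* Let $X\sim\mu$ be a stationary ergodic Markov field that gives positive probability to each label. Then $I=\lim_n i(n)/N$ exists, and $I\succeq J(\mu)\succ0$. Under $\Phi^*$, the following hold.

(a) There are statistics $\Delta_n\Rightarrow\mathcal N(0,I)$ such that, for every $u$,
$$\log Z_n(u)=u^T\Delta_n-\tfrac12u^TIu+o_P(1).$$

(b) The ML estimator on $\Theta$ satisfies $\sqrt N(\hat\Phi_{ML}-\Phi^*)=I^{-1}\Delta_n+o_P(1)$.

(c) Take a continuous prior density on $\Theta$ that is positive at $\Phi^*$. The total variation distance between the posterior distribution of $\sqrt N(\Phi-\Phi^*)$ and $\mathcal N(I^{-1}\Delta_n,I^{-1})$ tends to 0 in probability. The posterior mean has the expansion in (b).

Under (a), the expansion in (b) is the usual characterization of efficiency [22, Ch. 8]. The theorem applies to every ergodic element of $\mathcal G_\beta$, and such elements exist for every $\beta$ [23, Ch. 14].

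## III. Application to a Color Model

### A. Beta Distributions

In [1], three decorrelated color features are modeled by independent Beta distributions $\mathcal B(a,b)$. We regard the features as given, and do not estimate the decorrelation maps. Some restriction on the parameters is needed, because
$$(a+b)\,\mathcal B(a,b)=a\,\mathcal B(a+1,b)+b\,\mathcal B(a,b+1).$$

*Proposition 1:* Let $f$ be a product of three Beta densities, with $\Omega\subset(0,\infty)^6$. Then (H1) holds. If no two of the $\phi^*_k$ differ by an integer vector, then (H2) holds.

### B. Explicit Values of the Information

For class proportions $p$, let $j(p)$ be the matrix obtained by restricting (1) to one-pixel windows. For positive $p$, it is the efficient information of the ordinary mixture model with unknown weights. Let $j_k$ be its value when $p$ is concentrated on the class $k$.

*Proposition 2:* If $\mu$ has positive class proportions $p$, then
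$$j(p)\preceq J(\mu)\preceq\sum_kp_k\,j_k .$$
The left side is attained for independent labels. The right side is attained when $\mu$ is carried by the constant labelings.

The second case arises whenever the fraction of neighboring pairs with different labels tends to 0. This happens under the cubic law. Indeed, take occluding Poisson disks with radius density proportional to $r^{-3}$ on $[1,R]$. The disks that cover exactly one of two adjacent pixels have intensity $O(1)$, and those that cover at least one have intensity of order $\log R$. So the two pixels show different disks with probability $O(1/\log R)$.

As an example, take two equally frequent Gaussian classes with unit variance and unknown means, whose true values are $\pm\gamma/2$. Let $u=(1,1)$. Projecting the score of each class away from the likelihood ratio gives, in the second case,
$$u^TJu=1-\frac{\gamma^2}{e^{\gamma^2}-1}\sim\frac{\gamma^2}{2}\qquad(\gamma\to0).$$
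In the ordinary mixture, the score in the direction $u$ differs from $y-(2/\gamma)\tanh(\gamma y/2)$ by a multiple of the score of the weights. This function is bounded in absolute value by $\gamma^2|y|^3/12$, so $u^Tj(p)u=O(\gamma^4)$. At low contrast, spatial structure therefore increases the information by an unbounded factor, even though no prior is used.

## IV. Conclusion

For a smooth identifiable likelihood and classes of positive proportion, the best accuracy attainable without trusting a prior is determined by the pattern frequencies of the segmentation, through (1). A procedure based on a block histogram attains it, together with the number of classes and the local minimax segmentation error.

The results are asymptotic. The block size in Section II-C grows very slowly, and we make no claim about its best value for images of practical size. The neighborhoods in Theorem 2 contain segmentations with sparse isolated labels, so an estimator that is entitled to exclude these may do better. Finally, we have not shown that the border labels can be dispensed with in Theorem 3. The other results do not use them.

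## Appendix I

We prove Theorems 1 and 2 and Corollary 1. For a given partition, $Q_\Phi$ denotes the matrix whose $k$th row is the vector $q(\phi_k)$ of bin probabilities. By (H1), its entries have uniformly bounded derivatives up to order two.

*Lemma 1:* Given $p_0>0$, there are a partition $\mathcal P_m$, a neighborhood $U$ of $\Phi^*$, and $c>0$ such that the following hold for $\Phi\in U$ and every probability vector $p$ with entries at least $p_0$.

(a) The vectors $q(\phi_k)$ and $\partial_jq(\phi_k)$ are linearly independent, with least singular value at least $c$.

(b) For every $\Phi'\in\Omega^K$ and every probability vector $p'$,
$$\|Q_\Phi^Tp-Q_{\Phi'}^Tp'\|_1\ge c\,d_*(\Phi,\Phi'),$$
where $d_*$ is the distance up to permutation of the classes.

(c) For every $u$, there is a one-pixel neutral function $t$, constant on bins, with
$$2\sum_kp_kE_\Phi[t\,u^T\xi_0\,|\,x_0=k]-2\|t\|_\infty^2\ge c|u|^2 .$$

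*Proof:* (a) The linear relations between these vectors at $\Phi^*$ form a subspace that decreases as the partition is refined. By (H2), these subspaces have trivial intersection, so they are eventually trivial. Continuity extends the conclusion to a neighborhood.

(b) Otherwise, for every $i$ there is a counterexample $(\Phi_i,p_i,\Phi_i',p_i')$ with partition $\mathcal P_i$, constant $1/i$, and $\Phi_i\to\Phi^*$. Coarsening decreases the $L^1$ distance, so these are eventually counterexamples on each fixed partition. Pass to a convergent subsequence. The two limit mixtures agree on all bins, and hence are equal. By (H2), after renumbering, $\Phi'_i\to\Phi^*$, and $p_i,p_i'$ have the same limit $p$.

Divide the difference of the mixtures by $|\Phi_i'-\Phi_i|+|p_i'-p_i|$, and extract a limit direction $(u,v)\ne0$. We obtain
$$\sum_k\big(v_k\,q(\phi_k^*)+p_k\,u_k\cdot\nabla q(\phi_k^*)\big)=0$$
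on every partition. This contradicts (a).

(c) Let $g$ be the Euclidean projection of $\sum_kp_k\,u_k\cdot\nabla q(\phi_k)$ on $\ker Q_\Phi$. By (a), $|g|\ge cp_0|u|$. For $t=g/2$, the left side is at least $|g|^2-|g|^2/2$. Decrease $c$ if necessary. ∎

By (a), there are functions $r_{k,\Phi}$, constant on the bins of $\mathcal P_m$ and continuous in $\Phi\in U$, such that $\int r_{k,\Phi}f(\cdot|\phi_j)=1_{j=k}$. For any bounded $t$ on a window $F$, the *corrected* function
$$t^\Phi=t-\sum_{a\in\Lambda^F}E_\Phi[t\,|\,a]\prod_{s\in F}r_{a_s,\Phi}(Y_s)\tag{5}$$
is neutral at $\Phi$.

*Proof (Theorem 1):* Write $\Phi=\Phi_n$. The notation $\tilde O$ allows a fixed power of $\log N$. We apply Lemma 1 with $p_0/2$, so that the margin can be ignored.

*Step 1: Number of classes.* The color histogram has mean $Q_\Phi^Tp$, and its expected $L^1$ error is at most $(|\mathcal P_\ell|/N)^{1/2}=o(N^{-1/3})$. With probability tending to 1, the true mixture therefore passes the test.

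On this event, any mixture with at most $K$ components that passes the test is within $2N^{-1/3}$ of $Q_\Phi^Tp$. Repeat one of its components if it has fewer than $K$. Lemma 1(b) then gives $d_*(\Phi,\Phi')=O(N^{-1/3})$. As the $\phi_k^*$ are distinct, no repetition is possible. Hence $\hat K=K$ and $\tilde\Phi-\Phi=O(N^{-1/3})$.

*Step 2: Bounds at the true point.* Let $w$ be the vector of frequencies of the label patterns among the blocks of $x^{(n)}$. Put $h=E\hat h=A_\Phi^Tw$, and evaluate (2) at $(\Phi,h)$. The first formula of (2) returns this same $w$.

Merging the bins of $\mathcal P_\ell$ into those of $\mathcal P_m$ is a linear map of norm at most $|\mathcal P_\ell|^{1/2}$. Since $A$ is the $\ell^2$-fold tensor power of $Q_\Phi$, its least singular value is at least $c^{\ell^2}D^{-1/2}$. Also $2^{\ell^2}\le\log N$. Thus $A$, its first two derivatives, $W$, $(AA^T)^{-1}$, and $(AWA^T)^{-1}$ all have norm $\tilde O(1)$.

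Direct multiplication gives $A\Pi=0$ and $\Pi W^{-1}\Pi=\Pi$. Moreover,
$$u^TMu=\max_{T\in\ker A}\big\{2T^THu-T^T\operatorname{diag}(h)T-\lambda|T|^2\big\},\tag{6}$$
with maximizer $\Pi Hu$. The vectors $T\in\ker A$ are exactly the neutral functions of the bin pattern of a block $C$. The first two terms in (6) equal
$$\sum_aw(a)\,E_\Phi[\,2T\,u^TS_C-T^2\,|\,a\,].\tag{7}$$

This is at most $\max_aE[(u^TS_C)^2|a]=O(\ell^2|u|^2)$. For a lower bound, take $T=\sum_{s\in C}t_s$, with $t$ from Lemma 1(c). Then $E[T^2|a]\le\ell^2\|t\|_\infty^2$ and $\lambda|T|^2\le\lambda D\ell^4\|t\|_\infty^2\le\ell^2\|t\|_\infty^2$. So the eigenvalues of $M/\ell^2$ are bounded away from $0$ and $\infty$. Finally,
$$A\Gamma=0,\qquad\Gamma^TH=\mathrm{Id},\qquad\Gamma^TW^{-1}\Gamma=M^{-1}.\tag{8}$$

*Step 3: Linearization.* The blocks are independent, so $E|\hat h-h|^2\le1/b$. With probability tending to 1, we have $\hat h-h=\tilde O(N^{-1/2})$ and the conclusion of Step 1.

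Formula (2) involves a fixed number of sums, products, and inversions, and all the matrices and inverses concerned have norm $\tilde O(1)$. So each quantity with a tilde is within $\tilde O(N^{-1/3})$ of its value at $(\Phi,h)$. The identities (8) also hold with tildes. Taylor's formula gives
$$h=A_{\tilde\Phi}^Tw+\tilde H(\Phi-\tilde\Phi)+\tilde O(N^{-2/3}).$$
Multiplication by $\tilde\Gamma^T$ annihilates the first term. Since also $\Gamma^Th=0$, we obtain
$$\hat\Phi-\Phi=\Gamma^T\hat h+\tilde O(N^{-2/3}).\tag{9}$$

The vector $\Gamma^T\hat h$ is an average of $b$ independent vectors of norm $\tilde O(1)$. Each is centered, because $A\Gamma=0$. The covariance of $\sqrt N\,\Gamma^T\hat h$ is
$$V_n=\frac Nb\,\Gamma^T\operatorname{diag}(h)\,\Gamma\preceq\frac Nb\,M^{-1}.\tag{10}$$
For a unit vector $v$, the Cauchy–Schwarz inequality gives
$$1=(v^T\Gamma^THv)^2\le v^T\Gamma^T\operatorname{diag}(h)\Gamma v\cdot O(\ell^2).$$
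As $N/b\sim\ell^2$, the eigenvalues of $V_n$ are bounded away from $0$ and $\infty$. Lindeberg's theorem, (9), and $\hat V-V_n=\tilde O(N^{-1/3})$ prove (a).

*Step 4: Comparison with $J(\mu)$.* Fix $u$, and let $t$ be neutral at $\Phi^*$, with window $F$. By martingale convergence, $t$ is a bounded almost-everywhere limit of functions of the bin pattern on $F$. Their corrections (5) at $\Phi^*$ have the same limit. It therefore suffices in (1) to use functions $t$ of the bin pattern for some fixed partition.

For such a $t$, let $T$ be the sum of the translates of $t^{\Phi_n}$ whose windows lie in the block. It belongs to $\ker A$ for large $n$. In (7), products of translates with disjoint windows have mean zero, and so do products of a translate with a score outside its window. Hence (7), divided by $\ell^2$, is an average over the image of a function of a bounded window of labels, up to edge terms $o(1)$. That function converges as $\Phi_n\to\Phi^*$, so the average tends to $2E[t\,u^TS_F]-\sigma^2(t)$.

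Also $\lambda|T|^2/\ell^2=O(\lambda D\ell^2)\to0$. Thus $\liminf u^TMu/\ell^2\ge u^TJ(\mu)u$. With (10), this proves the first claim of (b).

*Step 5: Segmentation.* Let $\pi(a,z)$ be the joint frequency of label and bin patterns among the blocks. Its mean is $w(a)A_\Phi(a,z)$, and it has at most $D^2$ entries. So both $\pi$ and $\tilde w(a)A_{\tilde\Phi}(a,z)$ are within $o_P(1)$ of this mean in $L^1$ norm.

The error rate of a rule that labels each block from its bin pattern is a linear function of $\pi$, with coefficients in $[0,1]$. Our rule minimizes the same function of $\tilde w(a)A_{\tilde\Phi}(a,z)$. Up to $o_P(1)$, its error rate is therefore at most the expected error rate of any fixed rule of this type.

Compare it with a sliding-window classifier that uses a fixed window and a fixed partition, applied inside each block. The expected error rate of that classifier tends to its error under $\mu$. By martingale convergence, the infimum of these errors is $e(\mu)$. ∎

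For a distribution $w$ on the label patterns of a square $C$ of side $L$, define
$$u^TJ_L(w)u=L^{-2}\sup_{T}\ \sum_aw(a)\,E_{\Phi^*}[\,2T\,u^TS_C-T^2\,|\,a\,],$$
where $T$ ranges over the neutral functions on $C$.

*Lemma 2:* (a) $J_L(\mu_L)\preceq J(\mu)$.

(b) Let $w$ be positive, and let $f_a$ be the density of the colors on $C$ given $a$. In the mixture model $g=\sum_aw(a)f_a$ with unknown $(\Phi,w)$, the Fisher matrix at $(\Phi^*,w)$ is nonsingular. The efficient information for $\Phi$ is $L^2J_L(w)$.

*Proof:* (a) Split $\sum_{s\in G}T_s$ according to the $L^2$ residues of $s$ modulo $L$. Within a residue class, the terms are orthogonal. The triangle inequality then gives $\sigma^2(T)\le L^2ET^2$. Now use $t=T/L^2$ in (1).

(b) The scores of the weights span the functions $(f_a-f_{a'})/g$. They are nondegenerate, because the $f_a$ are linearly independent. Among the centered functions of $L^2(g)$, their orthogonal complement is $\{T:\int Tf_a=0\text{ for all }a\}$. Truncation followed by (5) shows that the neutral functions are dense in this space.

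The score of $\Phi$ is $E[S_C|Y_C]$. The squared norm of the projection of $u^TE[S_C|Y_C]$ on that complement is thus $L^2u^TJ_L(w)u$. It is positive for $u\neq0$, by Lemma 1(c). ∎

*Proof (Theorem 2):* Take any sequence of pairs $(\Phi,x)$ allowed in (3), with $\delta\to0$ and $n\to\infty$, and extract a subsequence along which $V_n$ converges. Theorem 1 and Anderson's lemma [22, Lemma 8.5] show that the limit risk of $\hat\Phi$ is at most $\mathcal R(\mu)$. The upper bound $e(\mu)$ follows in the same way.

For the lower bound, fix $\delta$. Let $w=(1-\varepsilon)\mu_L+\varepsilon\upsilon$, where $\upsilon$ is uniform on the label patterns. The form $J_L(w)$ is a supremum of linear functions of $w$, and is bounded by a constant $c_1$ independent of $L$ and $w$. By convexity and Lemma 2(a),
$$J_L(w)\preceq J(\mu)+c_1\varepsilon\,\mathrm{Id}.\tag{11}$$

Cover $G$ by $b'=\lceil n/L\rceil^2$ disjoint squares of side $L$, and draw their label patterns independently. The colors then form a sample of size $b'$ from the mixture of Lemma 2(b). This model is differentiable in quadratic mean, by (H1) and [22, Lemma 7.6].

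We use Hájek's theorem [22, Theorem 8.11]. For any estimator sequence and any $\eta>0$, it provides finitely many perturbations $(\Phi^*,w)+v/\sqrt{b'}$ with the following property: the largest risk among them has lower limit at least the Gaussian risk given by the efficient information, minus $\eta$. Since $N/b'\to L^2$, this Gaussian distribution is $\mathcal N(0,J_L(w)^{-1})$ in our normalization.

Under each perturbation, the law of large numbers gives
$$\|\mathrm{fr}_m(X)-\mu_m\|_{TV}\le\varepsilon+2m/L+o_P(1).$$
For small $\varepsilon$ and large $L$, we therefore have $\operatorname{dist}(X,\mu)\le\delta$ with probability tending to 1. As $\mathcal L$ is bounded, each of these risks is at most the supremum in (3) plus $o(1)$. Use (11) and Anderson's lemma, and let $\eta,\varepsilon\to0$. This gives the lower bound $\mathcal R(\mu)$.

For the segmentation, take $\varepsilon=0$ and $\Phi=\Phi^*$. The squares are independent, so any classifier errs at a pixel $s$ of a square $C$ with probability at least $E[1-\max_kP(X_s=k|Y_C)]$. This quantity is the same under $\mu$, where it is at least $e(\mu)$. ∎

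*Proof (Corollary 1):* Let $\mu\in\mathcal G_\beta$. Then $\mu_L$ is positive. Up to an additive constant, $-\log\mu_L(a)$ equals the Potts energy of $a$ with an error $O(\beta L)$, since only $O(L)$ pairs of neighbors leave the square.

Use the construction above with $\varepsilon=0$. Perturbing $w$ changes the log-probability of a segmentation by $O(n)$, and the incomplete squares also contribute $O(n)$. Each of the priors used is therefore of the form (4), with $\max|\rho|=O(\beta N/L)+O(n)$. This is at most $\delta N$ when $L$, and then $n$, are large. The lower bound $\mathcal R(\mu)$ follows.

Conversely, the large deviation principle for Gibbs fields [23, Sec. 15.5] gives, for every $\eta>0$, a constant $c_\eta>0$ such that
$$P_{\beta,0}\big(\operatorname{dist}(X,\mathcal G_\beta)>\eta\big)\le e^{-c_\eta N}$$
for large $n$. The choice of boundary condition affects probabilities only by a factor $e^{O(n)}$. A constraint multiplies this probability by at most $e^{2\delta N}$, so it still tends to 0 when $2\delta<c_\eta$. The set $\mathcal G_\beta$ is compact, and its elements have class proportions at least $e^{-8\beta}/K$. Theorem 1, applied along subsequences, gives the upper bound. ∎

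## Appendix II

*Proof (Theorem 3):* Let $\mathcal F_n=\sigma(Y_G,X_{\partial G})$. The normalized score is $\Delta_n=E[S_G|\mathcal F_n]/n$, and its covariance is $i(n)/N$.

*Step 1: Revealing a grid adds little information.* Fix $L$ and an offset $o\in\{0,\dots,L\}^2$. Call *cells* the squares $o+(L+1)k+\{1,\dots,L\}^2$, $k\in\mathbb Z^2$, that lie in $G$. Let $\mathcal F_n^L$ be generated by $\mathcal F_n$ and the labels of $G$ outside the cells. Let $\Delta_n^L$ and $Z_n^L(u)$ be the normalized score and the likelihood ratio for $\mathcal F_n^L$. Then
$$\Delta_n=E[\Delta_n^L|\mathcal F_n],\qquad Z_n(u)=E[Z_n^L(u)|\mathcal F_n].\tag{12}$$

Given all labels outside the cells, the cells are independent, and the distribution of each depends only on its border. So $n\Delta_n^L$ is a sum of conditionally independent centered terms. There is one term $E[S_C|Y_C,X_{\partial C}]$ for each cell $C$, and one term $\xi_s$ for each remaining pixel. By stationarity,
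$$\operatorname{Cov}(\Delta_n^L)\to I_L=\frac{i(L)+(2L+1)\operatorname{Cov}(\xi_0)}{(L+1)^2}.$$

By (12), $\limsup_nu^Ti(n)u/n^2\le u^TI_Lu$ for every $L$. The lower limit of the right side as $L\to\infty$ is $\liminf_Lu^Ti(L)u/L^2$. Hence $I$ exists, and $I_L\to I$. By Pythagoras' theorem, for every offset,
$$\lim_nE|\Delta_n^L-\Delta_n|^2=\operatorname{tr}(I_L-I)=:\eta_L^2,\qquad\eta_L\to0.\tag{13}$$

Let $T$ be the sum of the translates of a neutral function whose windows lie in $G$. Then $T$ is $\mathcal F_n$-measurable, so $u^Ti(n)u\ge2E[T\,u^TS_G]-ET^2$. Dividing by $N$ gives $I\succeq J(\mu)$.

*Step 2: The enlarged model.* Classify the cells by their border labels, and the remaining pixels by their label. There are finitely many types. By the ergodic theorem for $(L+1)\mathbb Z^2$, their numbers divided by $N$ converge almost surely. So the conditional covariance of $\Delta_n^L$, which is bounded, converges to a matrix $\Sigma_o$. This matrix is measurable for the tail $\sigma$-field $\mathcal T$ of $X$.

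Apply the expansion for independent identically distributed observations [22, Theorem 7.2] conditionally, type by type. It gives
$$\log Z_n^L(u)=u^T\Delta_n^L-\tfrac12u^T\Sigma_ou+o_P(1),\qquad(\Delta_n^L,\Sigma_o)\Rightarrow(\Sigma_o^{1/2}\chi,\Sigma_o),\tag{14}$$
where $\chi$ is standard normal and independent of $\Sigma_o$.

The matrix $\Sigma_o$ may be random, since $\mu$ need not be ergodic for the sublattice. However, $E[\Delta_n^L(\Delta_n^L)^T|\mathcal T]\to\Sigma_o$ in $L^1$. By (13), this conditional expectation is asymptotically within $O(\eta_L)$, in $L^1$, of $E[\Delta_n\Delta_n^T|\mathcal T]$, which does not depend on $o$. Hence $E|\Sigma_o-\Sigma_{o'}|=O(\eta_L)$ for all offsets $o,o'$.

The average of $\Sigma_o$ over the offsets is translation invariant, so by ergodicity it equals $I_L$. Therefore $E|\Sigma_o-I|\to0$ as $L\to\infty$.

*Step 3: Local asymptotic normality.* By (13) and (14), $\Delta_n\Rightarrow\mathcal N(0,I)$. Put $Z_n^\circ(u)=\exp(u^T\Delta_n-\frac12u^TIu)$. For fixed $u$ and $\kappa>0$, (12) and $EZ_n^L=1$ give
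$$E|Z_n-Z_n^\circ\wedge\kappa|\le1-E(Z_n^L\wedge\kappa)+E|Z_n^L\wedge\kappa-Z_n^\circ\wedge\kappa|.$$

Let $n\to\infty$, and then $L\to\infty$. The last term vanishes by (13) and Step 2, because $v\mapsto e^v\wedge\kappa$ is bounded and Lipschitz. The remaining terms tend to $1-E(Z\wedge\kappa)$, where $Z$ is log-normal with mean 1. Now let $\kappa\to\infty$. As $Z_n^\circ$ is tight, we obtain $Z_n-Z_n^\circ=o_P(1)$. This proves (a).

*Step 4: Uniform bounds.* Let $p_0$ be half the least label probability. Let $\mathcal E$ be the event that all class proportions in $G$ are at least $p_0$. By ergodicity, $P(\mathcal E)\to1$.

On $\Theta$, the distance $d_*(\Phi,\Phi^*)$ is at least a constant times $|\Phi-\Phi^*|$. Let $\Phi=\Phi^*+u/n\in\Theta$. By Lemma 1(b), on $\mathcal E$ the conditional mean under $\Phi^*$ of the color histogram on $\mathcal P_m$ is at distance at least $2c'|u|/n$ from the convex hull of the rows of $Q_\Phi$, for some $c'>0$.

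Let $\mathcal D$ be the event that the histogram lies within $c'|u|/n$ of this hull. Apply Hoeffding's inequality given $X$. With $c,c_2$ denoting positive constants that may change from line to line, both $P(\mathcal E\cap\mathcal D)$ and $P_\Phi(\mathcal D^c)$ are at most $c_2e^{-c|u|^2}$. By the Cauchy–Schwarz inequality,
$$E[1_{\mathcal E}Z_n(u)^{1/2}]\le P(\mathcal E\cap\mathcal D)^{1/2}+P_\Phi(\mathcal D^c)^{1/2}\le c_2e^{-c|u|^2}.$$

Next, $\nabla\log Z_n(u)=E_\Phi[S_G|\mathcal F_n]/n$, with the scores taken at $\Phi$. Each moment of this vector under $P_\Phi$ is bounded uniformly in $n$ and $\Phi$. This follows from Jensen's inequality, (H1), and the Marcinkiewicz–Zygmund inequality given $X$.

Fix an integer $\nu>Kd$, and let $\zeta(u)=1_{\mathcal E}Z_n(u)^{3/(4\nu)}$. Writing $Z_n^{3/4}=Z_n^{1/4}Z_n^{1/2}$ and applying the Cauchy–Schwarz inequality, we get
$$E\big[\zeta^\nu+|\nabla\zeta|^\nu\big]\le\big(E[1_{\mathcal E}Z_n^{1/2}]\big)^{1/2}\big(E_\Phi(1+|\nabla\log Z_n|^\nu)^2\big)^{1/2}\le c_2e^{-c|u|^2}.$$

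Tile $n(\Theta-\Phi^*)$ by boxes with sides between 1 and 2. On each box, Morrey's inequality bounds the supremum and a Hölder norm of $\zeta$ by a constant times $(\int\zeta^\nu+|\nabla\zeta|^\nu)^{1/\nu}$. This has two consequences.

First, $Z_n$ is stochastically equicontinuous on compact sets. So $Z_n-Z_n^\circ\to0$ uniformly on them, in probability.

Second, summing over the boxes shows that
$$\sup_{|u|>R}Z_n(u)\qquad\text{and}\qquad\int_{|u|>R}(1+|u|)Z_n(u)\,du$$
tend to 0 in probability, as $n\to\infty$ and then $R\to\infty$.

Since $Z_n(0)=1$, the maximizer of $Z_n$ is tight. It therefore differs by $o_P(1)$ from the maximizer $I^{-1}\Delta_n$ of $Z_n^\circ$, which is (b). Likewise, with $Z_n=0$ outside its domain,
$$\int(1+|u|)\,|Z_n(u)-Z_n^\circ(u)|\,du=o_P(1).$$
Multiplying by the prior density and normalizing gives (c). ∎

## Appendix III

*Proof (Proposition 1):* In (H1), take for $B$ a constant multiple of $1+\sum_i(|\log y_i|+|\log(1-y_i)|)$. The supremum of the densities is bounded by a multiple of the density with the least shape parameters, so the integrals are finite.

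Let $\mathcal V_\phi$ be the complex span of $f(\cdot|\phi)$ and its products with the six functions $\log y_i$, $\log(1-y_i)$. It has dimension 7, and $f$ and its six derivatives in $\phi$ form a basis.

Analytic continuation of $y_i$ around 0 or around 1 defines six commuting operators on any finite sum of these spaces. On $\mathcal V_\phi$, each operator has the single eigenvalue $e^{2\pi\sqrt{-1}\,\alpha}$, where $\alpha$ is the corresponding shape parameter. Joint generalized eigenspaces are independent. Hence any linear relation splits according to the classes of the parameters modulo $\mathbb Z^6$. This gives the first part of (H2).

In an equality of mixtures, each of the $K$ classes of the $\phi_k^*$ must then contain some $\phi_j'$, and therefore exactly one. Thus $p_kf(\cdot|\phi_k^*)=p_j'f(\cdot|\phi_j')$, which forces $\phi_j'=\phi_k^*$. ∎

*Proof (Proposition 2):* The left inequality holds by definition.

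For independent labels, write $f_k=f(\cdot|\phi_k^*)$ and $g=\sum_kp_kf_k$. Decompose $E[u^T\xi_0|Y_0]$ in $L^2(g)$ as $\psi$ plus a combination of the $f_k/g$, with $\psi$ orthogonal to these functions. Then $E\psi^2=u^Tj(p)u$. For neutral $t$,
$$E[t\,f_k(Y_s)/g(Y_s)]=E[t\,|\,X_s=k]=0.$$
So $E[t\,u^TS_F]=E[t\sum_{s\in F}\psi(Y_s)]\le\sigma(t)(E\psi^2)^{1/2}$. This gives equality on the left.

For the right inequality, let $t$ be neutral, and put
$$\psi_x(y)=\sum_sE[t_s\,|\,X=x,\,Y_0=y].$$
This is a finite sum, and $\psi_x$ is a one-pixel neutral function for each $x$. By stationarity, $E[t\,u^TS_F]=E[\psi_X(Y_0)\,u^T\xi_0]$. Given $X$, project $\sum_{s\in G}t_s$ on the sums of functions of one color. This gives $\sigma^2(t)\ge E\psi_X(Y_0)^2$. Conditioning on $X$ now bounds (1) by $\sum_kp_k\,u^Tj_ku$.

Finally, let $\mu$ be carried by the constant labelings. Choose one-pixel neutral functions $\psi_k$ that nearly attain $u^Tj_ku$. Let $\hat k$ be the ML guess of a common label for the $m$ pixels to the left of the origin, and put $t=\psi_{\hat k}(Y_0)$.

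This function is neutral. For $s\ne0$, we have $E[t\,t_s]=0$: either the windows are disjoint, or we integrate the rightmost color first. As $m\to\infty$, $P(\hat k=X_0)\to1$. This gives equality on the right. ∎

## References

[1] F. Destrempes, M. Mignotte, and J.-F. Angers, "A stochastic method for Bayesian estimation of hidden Markov random field models with application to a color model," *IEEE Trans. Image Process.*, vol. 14, no. 8, 2005.

[2] S. Geman and D. Geman, "Stochastic relaxation, Gibbs distributions, and the Bayesian restoration of images," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 6, pp. 721–741, 1984.

[3] J. Besag, "On the statistical analysis of dirty pictures," *J. Roy. Stat. Soc. B*, vol. 48, pp. 259–302, 1986.

[4] H. Künsch, S. Geman, and A. Kehagias, "Hidden Markov random fields," *Ann. Appl. Prob.*, vol. 5, pp. 577–602, 1995.

[5] A. B. Lee, D. Mumford, and J. Huang, "Occlusion models for natural images," *Int. J. Comput. Vis.*, vol. 41, 2001.

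[6] P. Bryant and J. A. Williamson, "Asymptotic behaviour of classification maximum likelihood estimates," *Biometrika*, vol. 65, pp. 273–281, 1978.

[7] F. Comets and B. Gidas, "Parameter estimation for Gibbs distributions from partially observed data," *Ann. Appl. Prob.*, vol. 2, pp. 142–170, 1992.

[8] P. J. Bickel, Y. Ritov, and T. Rydén, "Asymptotic normality of the maximum-likelihood estimator for general hidden Markov models," *Ann. Stat.*, vol. 26, pp. 1614–1635, 1998.

[9] F. Comets and M. Janžura, "A central limit theorem for conditionally centred random fields with an application to Markov fields," *J. Appl. Prob.*, vol. 35, pp. 608–621, 1998.

[10] S. Lee, R. Mukherjee, and S. Mukherjee, "Inference on Gaussian mixture models with dependent labels," arXiv:2510.06501, 2025.

[11] J. Neyman and E. L. Scott, "Consistent estimates based on partially consistent observations," *Econometrica*, vol. 16, pp. 1–32, 1948.

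[12] P. J. Bickel and C. A. J. Klaassen, "Empirical Bayes estimation in functional and structural models, and uniformly adaptive estimation of location," *Adv. Appl. Math.*, vol. 7, pp. 55–69, 1986.

[13] H. Strasser, "Asymptotic efficiency of estimates for models with incidental nuisance parameters," *Ann. Stat.*, vol. 24, pp. 879–901, 1996.

[14] S. Bonhomme, "Functional differencing," *Econometrica*, vol. 80, pp. 1337–1385, 2012.

[15] G. Chamberlain, "Asymptotic efficiency in estimation with conditional moment restrictions," *J. Econometrics*, vol. 34, pp. 305–334, 1987.

[16] T. Rydén, "Consistent and asymptotically normal parameter estimates for hidden Markov models," *Ann. Stat.*, vol. 22, pp. 1884–1895, 1994.

[17] J. Stoehr, J.-M. Marin, and P. Pudlo, "Hidden Gibbs random fields model selection using block likelihood information criterion," arXiv:1602.02606, 2016.

[18] T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, and M. J. Weinberger, "Universal discrete denoising: Known channel," *IEEE Trans. Inf. Theory*, vol. 51, pp. 5–28, 2005.

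[19] A. Dembo and T. Weissman, "Universal denoising for the finite-input general-output channel," *IEEE Trans. Inf. Theory*, vol. 51, pp. 1507–1517, 2005.

[20] L. Le Cam and G. L. Yang, "On the preservation of local asymptotic normality under information loss," *Ann. Stat.*, vol. 16, pp. 483–520, 1988.

[21] I. A. Ibragimov and R. Z. Has'minskii, *Statistical Estimation: Asymptotic Theory*. New York: Springer-Verlag, 1981.

[22] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge, U.K.: Cambridge Univ. Press, 1998.

[23] H.-O. Georgii, *Gibbs Measures and Phase Transitions*, 2nd ed. Berlin, Germany: De Gruyter, 2011.
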